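# Schatten-Norm Small Gain Theorems and Exact Robustness Analysis of Discrete-Time MJLSs with a Mixing Markov Chain on a Borel Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust mean-square stability of discrete-time Markov jump linear systems (MJLSs) whose chain lives on a Borel space. The chain is assumed to be mixing: its $k$-step densities relative to the invariant law tend uniformly to one. For every $p\in[1,\infty]$ we prove a small gain theorem in which the Schatten $p$-norm of the second moment replaces the energy. The case $p=1$ is the $H_\infty$ theorem, and $p=\infty$ carries the adjoint method to such chains. The case $p=2$ can improve both resulting bounds on the stability radius by an arbitrarily large factor.

The main result is a converse. Consider all time-varying, mode-dependent perturbations of finite order with a strictly contractive realization. A stable, strictly causal MJLS withstands all of them if and only if, for a single exponent $p$, no contractive loop with the plant initially at rest increases the Schatten $p$-norm of the second moment of the perturbation's state. The least such exponent determines the growth $m^{1-1/p+o(1)}$ of the worst transient with the order $m$. For one-step channels the criterion gives an explicit formula for the dynamic stability radius. Finally, every valid rule for coupling Lyapunov matrices across jumps that contains the identity pair and is closed under direct sums lies within one of the Schatten rules.

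## 1. Introduction

MJLSs model plants whose coefficients are switched by a Markov chain. In networked control systems (NCSs) the chain describes delays, fading or access to a shared medium, and it often takes a continuum of values. Stability and bounded real lemmas (BRLs) for chains on a Borel space were developed by Costa and Figueiredo (2014) and by Xiao, Hou and Zhang (2024), among others.

The standard robustness tool is the small gain theorem, which bounds the stability radius from below by the inverse of an $H_\infty$ norm. See Dragan, Morozan and Stoica (2010) and Aberkane and Dragan (2015) for finite chains, and Xiao, Hou, Zhang and Deng (2025) for Borel spaces. For a time-invariant plant this bound is exact once the perturbation may be dynamic. For jump systems it can be conservative. Todorov and Fragoso (2011, 2013) introduced an adjoint method, which sometimes certifies a larger margin, and Xiao et al. (2025) leave its discrete-time Borel version open. Behind that question lies a more basic one: which further methods exist, and what is the exact condition that they approximate?

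We answer this for the dynamic version of the usual norm-bounded uncertainty. The perturbation has an unknown finite order, and its realization matrix is a strict contraction that may depend on time and on the current mode. Such a perturbation cannot create energy, which is what the small gain theorem uses. It also cannot increase any other Schatten norm of a second moment, so it cannot gather energy that the jumps have spread over many directions. We prove that these are the only obstacles to destabilization.

Under the mixing condition in Assumption 1, the contributions are the following.

- Each $p\in[1,\infty]$ yields a small gain theorem and a lower bound on the stability radius (Theorems 1 and 2). The endpoints are the direct and adjoint methods. Even for static uncertainty, $p=2$ can improve on both by any factor.
- Robust stability against the dynamic class holds if and only if one exponent $p$ serves all perturbations of all orders (Theorem 3). Otherwise a periodic perturbation destabilizes the plant.
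- The least such exponent determines the worst transient growth (Theorem 4).
- For one-step channels the dynamic radius has an explicit formula (Theorem 5). This leads to a classification of the Lyapunov coupling rules that allow storage functions to be added (Theorem 6).

Several ideas come from other fields. The $\ell^p$ norms govern catalytic majorization (Turgut, 2007; Aubrun and Nechita, 2008), and Turgut's proof also uses polynomials with nonnegative coefficients. Those results compare two given vectors under tensor products, whereas we extract one exponent from all feedback operations on a plant. Interpolation between row and column contractions is due to Pisier (1996); see Shalit and Shamovich (2025) for related spectral radii. Theorem 6 is in the spirit of the classification of Lyapunov inequalities for arbitrary switching by Jungers, Ahmadi, Parrilo and Roozbehani (2017).

Section 2 fixes the setting. Sections 3 and 4 give the small gain theorems and the bounds on the radii. Section 5 proves the converse and its consequences. Section 6 treats two NCSs, and Section 7 concludes. Technical proofs are in the appendices.

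## 2. Preliminary Results

### 2.1 Notations and an Auxiliary Result

We write $|x|$ for the Euclidean norm, $\|M\|$ for the operator norm, and $\|M\|_p$ for the $\ell^p$ norm of the singular values of $M$. The symbol $\oplus$ denotes a block diagonal sum, and $M^{\oplus L}$ has $L$ blocks equal to $M$. Constants $c$ may change from line to line.

Let $(\Theta,\mathcal B(\Theta))$ be a Borel space with a probability measure $\mu$. Relations between functions hold $\mu$-a.e. The bounded measurable $\mathbb R^{n\times m}$-valued functions form $\mathcal H_\infty^{n\times m}$, and the positive semidefinite ones form $\mathcal H_\infty^{n+}$. We write $P\ll Q$ if $Q-P\ge\varepsilon I$ for some $\varepsilon>0$, and set $\mathcal H_\infty^{n+*}=\{P\in\mathcal H_\infty^{n+}:P\gg0\}$. For a matrix function $Y$, put

$$\|Y\|_p=\Big(\int_\Theta\|Y(\ell)\|_p^p\,\mu(d\ell)\Big)^{1/p},$$

with the essential supremum when $p=\infty$. For bounded $Y$ this is continuous in $p$ on the compact interval $[1,\infty]$. It does not increase under multiplication by contractions, averaging over $\Theta$, or deletion of off-diagonal blocks. For $n\times n$ functions, $\|Y\|_1\le n^{1-1/p}\|Y\|_p$.

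We use three classical results.

**(F1)** (Lieb, 1973.) For a real matrix $K$ and $0<s<1$, the function $\operatorname{tr}(KX^sK^\top Z^{1-s})$ is jointly concave in $X,Z\ge0$.

**(F2)** (Pólya, 1928.) If a real polynomial $F$ is positive on $[0,\infty)$, then $(1+\lambda)^NF(\lambda)$ has nonnegative coefficients for large $N$.

**(F3)** (Kato, 1976, Section IV.3.) If $\zeta$ is an isolated point of the spectrum of a bounded operator, then every operator close enough in norm has spectrum in any prescribed neighborhood of $\zeta$.

Let $g\ge0$ be a measurable function on $\Theta^2$ whose $\mu$-integral in either variable is one. For a bounded measurable kernel $K:\Theta^2\to\mathbb R^{n\times n}$, define

$$\mathcal J_K(Y)(\ell')=\int_\Theta g(\ell,\ell')K(\ell,\ell')Y(\ell)K(\ell,\ell')^\top\mu(d\ell),$$

$$\nu_p(K)=\sup\{\|\mathcal J_K(Y)\|_p/\|Y\|_p:\ 0\ne Y\in\mathcal H_\infty^{n+}\}.$$

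As a supremum of continuous functions, $\nu_p(K)$ is lower semicontinuous in $p$.

**Proposition 1.** *For every $p\in[1,\infty]$, $\nu_p(I)=1$ and $\nu_p(K_1\oplus K_2)=\max\{\nu_p(K_1),\nu_p(K_2)\}$.*

*Proof:* See Appendix A.

### 2.2 Model Description and Basic Definitions

Let $\{\vartheta(k)\}$ be the Markov chain with kernel $\mathbb G(\ell,d\ell')=g(\ell,\ell')\mu(d\ell')$. Then $\mu$ is invariant. Unless stated otherwise, $\vartheta(0)$ has law $\mu$. The following holds throughout the paper.

**Assumption 1.** The $k$-step densities $g_k$ satisfy $\operatorname{ess\,sup}_{\Theta^2}|g_k-1|\to0$.

**Remark 1.** The assumption holds if the chain is uniformly ergodic and some $g_j$ is bounded, since

$$|g_{k+j}(\ell,\ell')-1|\le\|g_j\|_{L^\infty}\|g_k(\ell,\cdot)-1\|_{L^1}.$$

In particular, it holds for every finite irreducible aperiodic chain, and whenever $g$ is bounded above and away from zero.

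**Definition 1.** The system $x(k+1)=F_k(\vartheta(k))x(k)$ is *exponentially mean-square stable* (EMSS) if there are $\beta>0$ and $\alpha\in(0,1)$ such that $\mathbf E|x(k)|^2\le\beta\alpha^k|x(0)|^2$ for all deterministic $x(0)$ and all laws of $\vartheta(0)$ that are absolutely continuous with respect to $\mu$. When $F_k=A$ for all $k$, the system is denoted $(A|\mathbb G)$.

Consider the MJLS with bounded measurable real coefficients

$$x(k+1)=A(\vartheta(k))x(k)+B(\vartheta(k))v(k),\qquad z(k)=C(\vartheta(k))x(k)+D(\vartheta(k))v(k),\tag{1}$$

where $x\in\mathbb R^n$ and $v,z\in\mathbb R^r$. The symbol $\mathfrak L$ denotes both this system and its map $v\mapsto z$ for $x(0)=0$. If $(A|\mathbb G)$ is EMSS, $\|\mathfrak L\|_\infty$ is the norm induced by $(\sum_k\mathbf E|v(k)|^2)^{1/2}$ on inputs for which $v(k)$ is a function of $\vartheta(0),\dots,\vartheta(k)$.

The *adjoint system* $\mathfrak L^\dagger$ has coefficients $(A^\top,C^\top,B^\top,D^\top)$ and is driven by the reversed chain. That chain has density $g(\ell',\ell)$ and also satisfies Assumption 1.

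### 2.3 A Preliminary Stability Result

Fix $k_0$ with $g_k\le2$ for $k\ge k_0$. For uniformly bounded $F_k$, put

$$\Phi(t,s)=F_{t-1}(\vartheta(t-1))\cdots F_s(\vartheta(s)),\qquad a(t,s)=\mathbf E\|\Phi(t,s)\|^2.$$

**Lemma 1.** *There is a constant $c$ such that, for $t\ge s+k_0$,*

$$\mathbf E\{\|\Phi(t,s)\|^2\mid\vartheta(j),\,j\le s\}\le c\,a(t,s+k_0),$$

$$\mathbf E\{\|\Phi(t,s)\|^2\mid\vartheta(j),\,j\ge t\}\le c\,a(t-k_0,s).$$

*Proof:* Bound the $k_0$ factors nearest to the conditioning by a constant. The conditional law of the modes in the remaining factors is at most twice their stationary law. ∎

Thus the system is EMSS whenever $a(t,k_0)$ decays exponentially. If $(A|\mathbb G)$ is EMSS, then for $F_k=A$ both conditional expectations are at most $c\alpha^{2(t-s)}$ for some $\alpha<1$ and all $t\ge s$. The adjoint system has the same function $a$, so it is EMSS too.

## 3. The Small Gain Theorems

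A BRL for an MJLS combines a dissipation inequality in each mode with a rule that couples the storage matrices across a jump. We generalize the rule.

**Definition 2.** A pair $P,Q\in\mathcal H_\infty^{n+*}$ is *$p$-coupled* if $\nu_p(K)\le1$ for $K(\ell,\ell')=P(\ell')^{1/2}Q(\ell)^{-1/2}$. The *$p$-gain* $\gamma_p(\mathfrak L)\in[0,\infty]$ is the infimum of the $\gamma>0$ for which some $p$-coupled pair satisfies

$$\begin{bmatrix}A&B\\C&D\end{bmatrix}^{\top}(Q\oplus I)\begin{bmatrix}A&B\\C&D\end{bmatrix}\ll P\oplus\gamma^2I.\tag{2}$$

By Proposition 1, the $p$-coupled pairs include $(I,I)$ and are closed under direct sums. They are also closed under multiplication by a common positive constant. By (A.1), the rules for $p=1$ and $p=\infty$ are, respectively,

$$Q(\ell)\ge\int g(\ell,\ell')P(\ell')\mu(d\ell'),\qquad P(\ell')^{-1}\ge\int g(\ell,\ell')Q(\ell)^{-1}\mu(d\ell).\tag{3}$$

**Lemma 2.** *Let $(P,Q)$ be $p$-coupled and let $F_k^\top QF_k\le\kappa P$ for all $k$. Let $x(k+1)=F_k(\vartheta(k))x(k)$, with $x(0)$ square integrable and independent of the chain. Then*

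$$Y_k(\ell)=P(\ell)^{1/2}\,\mathbf E\{x(k)x(k)^\top\mid\vartheta(k)=\ell\}\,P(\ell)^{1/2}$$

*satisfies $\|Y_k\|_p\le\kappa^k\|Y_0\|_p$. If $\kappa<1$, the system is EMSS.*

*Proof:* Put $U_k=Q^{1/2}F_kP^{-1/2}$, so that $\|U_k(\ell)\|^2\le\kappa$. Given $\vartheta(k)$, the state $x(k)$ is independent of $\vartheta(k+1)$. Hence $Y_{k+1}=\mathcal J_K(U_kY_kU_k^\top)$, which gives the estimate. Since $\mathbf E|x(k)|^2\le c\|Y_k\|_p$, the same estimate started at time $k_0$ shows that $a(t,k_0)$ decays exponentially when $\kappa<1$. ∎

**Theorem 1.** *Let $\mathfrak L_1,\mathfrak L_2$ be systems of the form (1), with $D_1=0$. If, for some $p\in[1,\infty]$, both $p$-gains are finite and $\gamma_p(\mathfrak L_1)\gamma_p(\mathfrak L_2)<1$, then the interconnection $v_1=z_2$, $v_2=z_1$ is EMSS.*

*Proof:* Choose $p$-coupled pairs $(P_i,Q_i)$ satisfying (2) at levels $\beta_i$ with $\beta_1\beta_2<1$. Add the first inequality to $\beta_1^2$ times the second. The terms in $|z_2|^2$ cancel, and $(1-\beta_1^2\beta_2^2)|z_1|^2\ge0$ can be dropped. The closed-loop matrix $F$ therefore satisfies

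$$F^\top(Q_1\oplus\beta_1^2Q_2)F\ll P_1\oplus\beta_1^2P_2.$$

This pair is $p$-coupled, so Lemma 2 applies. ∎

**Proposition 2.** *If $D=0$ and $(A|\mathbb G)$ is EMSS, then $\gamma_1(\mathfrak L)=\|\mathfrak L\|_\infty$ and $\gamma_\infty(\mathfrak L)=\|\mathfrak L^\dagger\|_\infty$.*

*Proof:* The BRL of Xiao et al. (2025, Lemma 1), after a Schur complement, states that $(A|\mathbb G)$ is EMSS with $\|\mathfrak L\|_\infty<\gamma$ if and only if (2) holds for some $P\in\mathcal H_\infty^{n+*}$ with equality in the first relation of (3). Its positivity hypotheses on the chain hold because both marginals of $g$ equal one. This gives the first identity.

Next, (2) says that

$$\begin{bmatrix}Q^{1/2}AP^{-1/2}&\gamma^{-1}Q^{1/2}B\\CP^{-1/2}&0\end{bmatrix}$$

is a uniformly strict contraction. Its transpose is the corresponding matrix for $\mathfrak L^\dagger$ and the pair $(\gamma^2Q^{-1},\gamma^2P^{-1})$. By (3), that pair is $1$-coupled for the reversed chain exactly when $(P,Q)$ is $\infty$-coupled. ∎

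## 4. Stability Radii

From now on, $D=0$ and $(A|\mathbb G)$ is EMSS. The radius studied by Xiao et al. (2025) is the static one,

$$r_{\rm s}=\inf\{\|\Delta\|_\infty:\ \Delta\in\mathcal H_\infty^{r\times r},\ (A+B\Delta C|\mathbb G)\text{ is not EMSS}\}.$$

A *perturbation of order $m\ge0$* is a sequence $\Delta=\{\Delta_k\}$ in $\mathcal H_\infty^{(m+r)\times(m+r)}$, and $\|\Delta\|=\sup_k\|\Delta_k\|_\infty$. At level $\delta>0$ it defines the loop

$$x(k+1)=Ax(k)+\delta Bv(k),\qquad z(k)=Cx(k),\qquad\begin{bmatrix}\xi(k+1)\\v(k)\end{bmatrix}=\Delta_k\begin{bmatrix}\xi(k)\\z(k)\end{bmatrix},\tag{4}$$

with all coefficients evaluated at $\vartheta(k)$. The state $(\xi,x)$ evolves with the matrix

$$\hat A_k=A_0+B_0\Delta_kC_0,\qquad A_0=0\oplus A,\quad B_0=I\oplus\delta B,\quad C_0=I\oplus C.$$

**Definition 3.** The plant is *robustly stable at level $\delta$* if (4) is EMSS for every $m$ and every $\Delta$ with $\|\Delta\|<1$. The *dynamic radius* $r_{\rm d}$ is the supremum of such $\delta$.

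Order zero gives the usual norm-bounded uncertainty, so $r_{\rm s}\ge r_{\rm d}$. By the classical BRL, the class also contains every stable finite-dimensional time-invariant system of $H_\infty$ norm below one. The contraction is required in each mode, which is stronger than a bound on the mean-square gain.

**Definition 4.** Fix $\delta$. If $\|\Delta\|\le1$, $x(0)=0$ and $T\ge1$, then $\xi(T)=M\xi(0)$ for a random $m\times m$ matrix $M$. We call $M$ a *return matrix* of order $m$ and put $\Psi_M(X)=\mathbf E\{MXM^\top\}$. An exponent $p\in[1,\infty]$ is *admissible* at level $\delta$ if

$$\|\Psi_M(X)\|_p\le\|X\|_p$$

for all return matrices of all orders and all constant $X\ge0$.

The admissible exponents form a closed set.

**Theorem 2.** *If $\delta\gamma_p(\mathfrak L)<1$, then $p$ is admissible and the plant is robustly stable at level $\delta$. Consequently,*

$$r_{\rm s}\ge r_{\rm d}\ge\sup_{1\le p\le\infty}\gamma_p(\mathfrak L)^{-1}\ge\max\{\|\mathfrak L\|_\infty^{-1},\|\mathfrak L^\dagger\|_\infty^{-1}\}.$$

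*Proof:* Take a $p$-coupled pair satisfying (2) with $\delta\gamma<1$. Apply (2) to $(x,\delta v)$ and add

$$|\xi(k+1)|^2+|v(k)|^2\le\|\Delta\|^2(|\xi(k)|^2+|z(k)|^2).$$

This gives $\hat A_k^\top(I\oplus Q)\hat A_k\le\kappa(I\oplus P)$, with $\kappa=1$ if $\|\Delta\|\le1$ and some $\kappa<1$ if $\|\Delta\|<1$. Lemma 2 yields robust stability.

If $x(0)=0$ and $\xi(0)$ has second moment $X$, then $Y_0=X\oplus0$, and $\Psi_M(X)$ is the average of the upper left block of $Y_T$. Hence $p$ is admissible. The last inequality follows from Proposition 2. ∎

The bound $r_{\rm s}\ge\|\mathfrak L^\dagger\|_\infty^{-1}$ is the adjoint method for chains satisfying Assumption 1. At the two endpoints, admissibility is exactly the direct or the adjoint condition.

**Proposition 3.** *The exponent $1$ is admissible if and only if $\delta\|\mathfrak L\|_\infty\le1$. The exponent $\infty$ is admissible if and only if $\delta\|\mathfrak L^\dagger\|_\infty\le1$.*

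*Proof:* See Appendix B.

## 5. Robust Stability

### 5.1 A Necessary and Sufficient Condition

**Theorem 3.** *Let Assumption 1 hold, let $D=0$, and let $(A|\mathbb G)$ be EMSS. For each $\delta>0$ the following are equivalent.*

*(i) The plant is robustly stable at level $\delta$.*

*(ii) The loop (4) is EMSS for every periodic $\Delta$ of finite order with $\|\Delta\|<1$.*

*(iii) Some exponent $p\in[1,\infty]$ is admissible.*

*(iv) For every $m$, every return matrix of order $m$ satisfies $\operatorname{tr}\mathbf E\{M^\top M\}\le m$.*

**Remark 2.** By Proposition 3, the small gain condition says that $\mathbf E\{M^\top M\}\le I$ for all return matrices. The adjoint condition says that $\mathbf E\{MM^\top\}\le I$. The exact condition (iv) is the trace of either inequality. With one mode, $M$ is deterministic and all exponents are equivalent, so the theorem recovers $r_{\rm d}=\|\mathfrak L\|_\infty^{-1}$.

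The main implication is (ii)$\Rightarrow$(iii). If each Schatten norm can be increased by some perturbation, we combine finitely many of them into a cycle that reproduces its initial second moment with a gain. Two lemmas prepare this; they are proved in Appendices C and D.

**Lemma 3.** *Let $\Psi=\Psi_{M_J}\circ\dots\circ\Psi_{M_1}$, where the $M_j$ are return matrices of order $m$.*

*(a) $\Psi$ is a limit of maps $\Psi_M$ with $M$ a return matrix of order $m$.*

*(b) If $\Psi$ has spectral radius greater than one, then Theorem 3(ii) fails.*

**Lemma 4.** *Let $F_j$ be finitely many Laurent polynomials with integer coefficients. Suppose that $\max_jF_j(\lambda)>0$ for all $\lambda\in(0,\infty)$, that some $F_j$ has a positive lowest coefficient, and that some $F_j$ has a positive highest coefficient. Then there are Laurent polynomials $c_j$ with nonnegative integer coefficients, not all zero, such that $\sum_jc_jF_j$ has nonnegative coefficients.*

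For positive semidefinite matrices of any sizes, write $X\to X'$ if

$$\Psi(X\oplus0)\ge X'\oplus0$$

for some composition $\Psi$ as in Lemma 3, with zero blocks of suitable sizes. We call this a *conversion*.

Every constant contraction is a return matrix, and so is $M\oplus I$ whenever $M$ is one. The maps $\Psi$ preserve order, and $\Psi_{M\oplus I}(X\oplus Z)=\Psi_M(X)\oplus Z$. It follows that conversions can be composed, multiplied by positive scalars, and combined in direct sums. They depend only on the nonzero eigenvalues, and lowering or deleting eigenvalues is a conversion.

If $X\to qX$ with $X\ne0$, iteration shows that $\Psi$ has spectral radius at least $q$. By Lemma 3(b), condition (ii) therefore implies that

$$X\to qX\ \text{ is impossible for }X\ne0,\ q>1.\tag{5}$$

Given $q>1$, we encode a matrix $Y$ with nonzero eigenvalues $q^{a_i}$, $a_i\in\mathbb Z$, by $[Y](\lambda)=\sum_i\lambda^{a_i}$. Then $[Y](q^p)=\operatorname{tr}Y^p$ for $p>0$.

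**Lemma 5.** *Suppose that (5) holds and no exponent in $[1,p_1]$ is admissible, where $1\le p_1\le\infty$. Then there are $q>1$ and finitely many conversions $Y_j\to qY_j'$ with $Y_j\ne0$, all eigenvalues being integer powers of $q$, such that $F_j=[Y_j']-[Y_j]$ have the following properties:*

- *$\max_jF_j(\lambda)>0$ for all finite $\lambda\in(0,q^{p_1}]$;*
- *some $F_j$ has a positive lowest coefficient;*
- *if $p_1=\infty$, some $F_j$ has a positive highest coefficient.*

*Proof:* Since $1$ is not admissible, some unit vector $\xi$ and return matrix $M$ satisfy $\operatorname{tr}\Psi_M(\xi\xi^\top)>1$. This is a conversion $X_1\to X_1'$ with $X_1=1$ and $\operatorname{tr}X_1'>1$. By (5), $X_1'$ has rank at least two.

The inequality $\|X'\|_p>\|X\|_p$ is open in $p$. By compactness, there are finitely many conversions $X_j\to X_j'$, including the first, and $q>1$ such that

$$\operatorname{tr}X_1'>q^3,\qquad\max_j\|X_j'\|_p/\|X_j\|_p>q^3\quad(1\le p\le p_1).$$

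Round the nonzero eigenvalues of $X_j$ up to integer powers of $q$ to obtain $Y_j$. Round those of $X_j'/q$ down to obtain $Y_j'$. Then $Y_j\to qY_j'$, and for each $p\in[1,p_1]$ some $j$ has $\|Y_j'\|_p>\|Y_j\|_p$. This covers $\lambda\in[q,q^{p_1}]$, and $p=\infty$ gives the claim on highest coefficients.

For $0<p\le1$ we have $F_1(q^p)\ge(\operatorname{tr}Y_1')^p-1>0$. Also $F_1(1)=\operatorname{rank}Y_1'-1>0$. Finally, add the trivial conversion with $Y_0=q$ and $Y_0'=1$. Its polynomial $F_0=1-\lambda$ is positive on $(0,1)$ and has a positive lowest coefficient. ∎

*Proof of Theorem 3:* The implication (i)$\Rightarrow$(ii) is immediate.

(ii)$\Rightarrow$(iii). Suppose that no exponent is admissible. Apply Lemma 5 with $p_1=\infty$, and then Lemma 4. Write $c_j=\sum_ac_{ja}\lambda^a$ and put

$$X=\bigoplus_{j,a}(q^aY_j)^{\oplus c_{ja}},\qquad X'=\bigoplus_{j,a}(q^aY_j')^{\oplus c_{ja}}.\tag{6}$$

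Then $X\ne0$ and $X\to qX'$. The coefficients of $[X']-[X]=\sum_jc_jF_j$ are nonnegative, so each eigenvalue of $X$ occurs at least as often in $X'$. Hence $X\to qX'\to qX$, contrary to (5).

(iii)$\Rightarrow$(iv). We have

$$\operatorname{tr}\mathbf E\{M^\top M\}=\|\Psi_M(I)\|_1\le m^{1-1/p}\|\Psi_M(I)\|_p\le m^{1-1/p}\|I\|_p=m.$$

(iv)$\Rightarrow$(i). See Appendix E. ∎

### 5.2 The Exponent and the Transient Growth

The admissible exponent has an operational meaning. Let

$$\mathcal O_m=\sup\{\mathbf E|M\xi|^2:\ |\xi|=1,\ M\text{ a return matrix of order }m\}.$$

This is the largest factor by which the plant can multiply the mean energy stored in a perturbation of order $m$. It is nondecreasing in $m$ and at least one.

**Theorem 4.** *In the setting of Theorem 3, let the plant be robustly stable at level $\delta$, and let $p_*$ be the least admissible exponent. Then*

$$\mathcal O_m\le m^{1-1/p_*},\qquad\lim_{m\to\infty}\frac{\log\mathcal O_m}{\log m}=1-\frac1{p_*}.$$

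*Proof:* The upper bound follows from $\|\Psi_M(\xi\xi^\top)\|_1\le m^{1-1/p_*}\|\Psi_M(\xi\xi^\top)\|_{p_*}$. It settles the case $p_*=1$.

Otherwise fix $1<p_0<p_1<p_*$, and take $q$ and $F_j$ from Lemma 5. Choose positive integers $b,L$ with $q^{bp_0}\le L<q^{bp_1}$. The Laurent polynomial $F_*=1-L\lambda^{-b}$ is positive for $\lambda\ge q^{p_1}$ and has a positive highest coefficient. Lemma 4 gives $c_*,c_j$ such that $c_*F_*+\sum_jc_jF_j$ has nonnegative coefficients. Here $c_*\ne0$, since otherwise the preceding proof would contradict (5).

Define $X,X'$ by (6), and choose $Z$ with $[Z]=c_*$. Comparing eigenvalues gives

$$X\oplus Z\to X'\oplus Z\to X\oplus(q^{-b}Z)^{\oplus L}.$$

For $i=0,\dots,h-1$, apply this conversion, scaled by $q^{-bi}$, to each of the $L^i$ copies of $q^{-bi}Z$. One copy of $q^{-bi}X$ can be reused throughout stage $i$. We obtain

$$Z\oplus\bigoplus_{i<h}q^{-bi}X\ \to\ (q^{-bh}Z)^{\oplus L^h}.$$

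There are at most $L^h$ applications, each involving a fixed number of coordinates, so order $cL^h$ suffices. The trace on the left is bounded in $h$. The trace on the right is at least $L^{h(1-1/p_0)}\operatorname{tr}Z$.

By Lemma 3(a), $\operatorname{tr}\Psi(W)\le\mathcal O_m\operatorname{tr}W$ for every composition $\Psi$ of order $m$ and every $W\ge0$. Hence $\mathcal O_m\ge c^{-1}L^{h(1-1/p_0)}$ whenever $m\ge cL^h$. The lower limit of $\log\mathcal O_m/\log m$ is thus at least $1-1/p_0$. Let $p_0\uparrow p_*$. ∎

### 5.3 One-Step Channels and Completeness of the Coupling Rules

When $A=0$, the plant is the channel $z(k+1)=C(\vartheta(k+1))B(\vartheta(k))v(k)$.

**Theorem 5.** *Let Assumption 1 hold, let $A=0$ and $D=0$, and put $K(\ell,\ell')=C(\ell')B(\ell)$. Then $p$ is admissible at level $\delta$ if and only if $\delta^2\nu_p(K)\le1$. Consequently,*

$$r_{\rm d}=\Big(\min_{1\le p\le\infty}\nu_p(K)\Big)^{-1/2}.$$

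*Proof:* See Appendix F.

To prove a small gain theorem by adding storage functions, one needs a coupling rule that is closed under direct sums. The rule must also accept the constant storage function of a contraction.

**Definition 5.** A *coupling rule* is a set $\mathcal R$ of pairs $(P,Q)\in\mathcal H_\infty^{n+*}\times\mathcal H_\infty^{n+*}$, with $n$ arbitrary, that contains the scalar pair $(1,1)$ and is closed under direct sums. It is *valid* if $(F|\mathbb G)$ is EMSS whenever $F^\top QF\ll P$ for some $(P,Q)\in\mathcal R$.

**Theorem 6.** *Under Assumption 1, a coupling rule is valid if and only if there is one $p\in[1,\infty]$ for which all its pairs are $p$-coupled.*

*Proof:* Sufficiency is Lemma 2. Conversely, suppose that for each $p$ some pair in $\mathcal R$ is not $p$-coupled. This failure is open in $p$. By compactness and direct sums, a single pair $(P,Q)\in\mathcal R$ fails for every $p$.

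Apply Theorems 5 and 3 with $A=0$, $B=Q^{-1/2}$, $C=P^{1/2}$ and $\delta=1$. They give a perturbation of some period $T$, with $\|\Delta\|<1$, for which (4) is not EMSS. Here

$$\hat A_k=\hat Q^{-1/2}\Delta_k\hat P^{1/2},\qquad(\hat P,\hat Q)=(I\oplus P,I\oplus Q)\in\mathcal R.$$

Let $F$ have block $\hat A_k$ in position $(k+1\bmod T,\,k)$ for $0\le k<T$, and zero blocks elsewhere. Then

$$F^\top\hat Q^{\oplus T}F\le\|\Delta\|^2\hat P^{\oplus T}\ll\hat P^{\oplus T}.$$

The solutions of $(F|\mathbb G)$ that start in block $0$ reproduce those of (4). So $(F|\mathbb G)$ is not EMSS, and $\mathcal R$ is not valid. ∎

## 6. An Application to NCSs

The first example shows that no exponent can be omitted. The second shows that the direct and adjoint methods can both miss the static radius by an unbounded factor.

**Example 1 (a fading link).** Let the modes be independent and uniform on $[0,1]$, and let $n=r=1$ and $A=0$. Here $B$ and $C$ are the transmit and receive gains. With $1/p+1/p'=1$, we have $\nu_p(K)=\|C^2\|_p\|B^2\|_{p'}$. A static loop is EMSS exactly when $\int B^2\Delta^2C^2\,d\mu<1$. Together with Theorem 5, this gives

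$$r_{\rm s}^{-2}=\int B^2C^2\,d\mu,\qquad r_{\rm d}^{-2}=\min_p\|C^2\|_p\|B^2\|_{p'}.$$

Thus the dynamic radius comes from the best Hölder bound on the static one.

Fix $p_0\in[1,\infty]$ and take $C(\ell)^2=(1+\ell)^{1/p_0}$ and $B(\ell)^2=(1+\ell)^{1-1/p_0}$. Hölder's inequality is an equality only for $p=p_0$. So $r_{\rm s}=r_{\rm d}=\sqrt{2/3}$, and at this level $p_0$ is the only admissible exponent.

**Example 2 (random polling).** A hub, labelled $0$, exchanges packets with one of $N$ nodes, chosen independently and uniformly at each step. On $\mathbb R^{N+1}$ put $S(i)=e_ie_0^\top+e_0e_i^\top$ for $1\le i\le N$, and consider

$$x_1(k+1)=v(k),\qquad x_2(k+1)=S(\vartheta(k))x_1(k),\qquad z(k)=x_2(k).$$

Since $\|S(i)\|=|S(i)e_0|=1$, we have $\|\mathfrak L\|_\infty=1$. The adjoint is the same system with the two states exchanged. Both methods therefore give only $r_{\rm s}\ge1$. Mode-dependent scalings $B/d$ and $dC$ do not help, since the squared norm becomes $\mathbf E\,d(\vartheta)^2/\min_id(i)^2\ge1$.

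Now take $p=2$. Let $W(i)$ be diagonal, with entry $1$ at index $0$, entry $\sqrt N$ at index $i$, and $\varepsilon>0$ elsewhere. Put $\omega=\sqrt{1+\varepsilon^2}$. The Cauchy–Schwarz inequality gives $\mathbf E\{W_{jj}W_{ll}\}\le\omega^2$, so

$$\mathbf E\|W^{1/2}XW^{1/2}\|_2^2\le\omega^2\|X\|_2^2$$

for every constant $X$. Thus $(W,\omega I)$ is $2$-coupled. So is $(I,\omega W^{-1})$, whose operator $\mathcal J_K$ is the Hilbert space adjoint of the first.

Since $SW^{-1}S\le N^{-1/2}W$, inequality (2) holds for the direct sum of the pairs

$$\omega^3N^{-1/2}(W,\omega I)\quad\text{and}\quad\omega(I,\omega W^{-1}),$$

with $\gamma^2=\omega^5N^{-1/2}$. Letting $\varepsilon\to0$ gives $\gamma_2(\mathfrak L)\le N^{-1/4}$.

Under $v=\delta z$, the state $(e_0,0)$ becomes $(\delta^2e_0,0)$ after four steps with probability $1/N$, and zero otherwise. This loop is not EMSS when $\delta^4\ge N$. By Theorem 2,

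$$r_{\rm s}=r_{\rm d}=N^{1/4}.$$

## 7. Conclusions

For MJLSs with a mixing chain on a Borel space, the direct and adjoint small gain conditions are the endpoints of a family indexed by a Schatten exponent. One admissible exponent is necessary and sufficient for robust stability against time-varying, strictly contractive perturbations of all finite orders. The least such exponent determines the transient growth, and the Schatten rules contain every valid coupling rule in the sense of Definition 5.

Three limits remain. For $A\ne0$ and $1<p<\infty$, inequality (2) is proved only to be sufficient for admissibility, so we give no general algorithm for $r_{\rm d}$. The destabilizing perturbations are periodic, and the time-invariant class is not characterized. For the static radius, the general results are lower bounds.

## Appendix A. Proof of Proposition 1

Jensen's inequality gives $\nu_p(I)\le1$, with equality on constants. For direct sums, the inequality "$\ge$" is clear. At the endpoints, equality follows from

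$$\nu_1(K)=\operatorname*{ess\,sup}_{\ell}\Big\|\int gK^\top K\,\mu(d\ell')\Big\|,\qquad\nu_\infty(K)=\operatorname*{ess\,sup}_{\ell'}\Big\|\int gKK^\top\mu(d\ell)\Big\|.\tag{A.1}$$

The first formula comes from taking traces, and the second from $Y\le\|Y\|_\infty I$.

Let $s=1/p\in(0,1)$. By Hölder duality, $\nu_p(K)$ is the supremum of

$$\iint g(\ell,\ell')\operatorname{tr}\big(KX(\ell)^sK^\top Z(\ell')^{1-s}\big)\mu(d\ell)\mu(d\ell')$$

over bounded $X,Z\ge0$ with $\|X\|_1,\|Z\|_1\le1$. For $K=K_1\oplus K_2$, this functional is unchanged when both arguments are conjugated by $I\oplus(-I)$. It is concave by (F1), so we may restrict to $X=X_1\oplus X_2$ and $Z=Z_1\oplus Z_2$. By Hölder's inequality, its value is then at most

$$\sum_{i=1}^2\nu_p(K_i)\|X_i\|_1^s\|Z_i\|_1^{1-s}\le\max_i\nu_p(K_i).\qquad∎$$

## Appendix B. Proof of Proposition 3

The exponent $1$ is admissible exactly when $\mathbf E\{M^\top M\}\le I$ for all return matrices. In (4) with $x(0)=0$ we have $z=\delta\mathfrak Lv$ and

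$$|\xi(T)|^2-|\xi(0)|^2\le\sum_{k<T}(|z(k)|^2-|v(k)|^2).\tag{B.1}$$

If $\delta\|\mathfrak L\|_\infty\le1$, the right side has nonpositive mean by causality.

If $\delta\|\mathfrak L\|_\infty>1$, that mean is positive for some $T$ and some adapted $v$. By $L^2$ approximation, we may assume that $v(k)$ depends only on the labels $i_0,\dots,i_k$ of $\vartheta(0),\dots,\vartheta(k)$ in a partition of $\Theta$ into $N$ sets. Write $v(k)=V_{k,i_k}e_{w_k}$, where $w_k=(i_0,\dots,i_{k-1})$ indexes the standard basis of $\mathbb R^{N^k}$.

We generate this input without loss by prescribing Gram matrices, a device used for quantum query algorithms by Barnum, Saks and Szegedy (2003). Put

$$\Gamma_0=R^2,\qquad\Gamma_{k+1}=\bigoplus_{i=1}^N(\Gamma_k-V_{k,i}^\top V_{k,i}).$$

For large $R$, all of $\Gamma_0,\dots,\Gamma_T$ are positive definite. The map

$$\zeta\mapsto\big((\Gamma_k-V_{k,i}^\top V_{k,i})^{1/2}\Gamma_k^{-1/2}\zeta,\ V_{k,i}\Gamma_k^{-1/2}\zeta\big),$$

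with its first component placed in block $i$ of $\mathbb R^{N^{k+1}}$, is an isometry. For $i=i_k$ it sends $\zeta_k=\Gamma_k^{1/2}e_{w_k}$ to $(\zeta_{k+1},v(k))$.

Embed all these spaces in $\mathbb R^{N^T}$ and extend the maps by zero. Add $T$ registers in $\mathbb R^r$, initially zero. At time $k$, overwrite register $k$ with $z(k)$ and hold the others. This defines $\Delta$ with $\|\Delta\|\le1$. Starting from $\zeta_0$, equality holds in (B.1), so $1$ is not admissible.

Finally, $\infty$ is admissible exactly when $\mathbf E\{MM^\top\}\le I$ for all return matrices. The matrix $M$ is the upper left block of $\hat A_{T-1}\cdots\hat A_0$. Transposing, reversing time and rescaling the plant state by $\delta$ shows that $M^\top$ has the law of the return matrix of $\mathfrak L^\dagger$ with perturbation $\{\Delta_{T-1-k}^\top\}$. Every return matrix of $\mathfrak L^\dagger$ arises in this way. Apply the first part to $\mathfrak L^\dagger$. ∎

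## Appendix C. Proof of Lemma 3

Work on the Banach space of symmetric $(m+n)\times(m+n)$ functions with $\|Y\|_1<\infty$. One step of (4) acts on conditional second moments by $Y\mapsto\mathcal J_I(\hat A_kY\hat A_k^\top)$.

Let $\iota(X)$ be the constant function $X\oplus0$, and let $\pi(Y)$ be the average of the upper left block of $Y$. Then $\pi\iota$ is the identity. If $\mathcal M_j$ is the product of the steps that define $M_j$, then $\pi\mathcal M_j\iota=\Psi_{M_j}$.

Let $\mathcal I$ be the idle step, with $\Delta_k=I_m\oplus0$ and $\hat A_k=I\oplus A$. The upper left block of $\mathcal I^N(Y)$ differs from $\pi(Y)$ in norm by at most $\|g_N-1\|_{L^\infty}\|Y\|_1$. The other blocks have norm at most $c\alpha^N\|Y\|_1$, by Lemma 1 and the stability of $(A|\mathbb G)$. Hence $\mathcal I^N\to\iota\pi$ in operator norm, and

$$\mathcal S_N=\mathcal I^N\mathcal M_J\mathcal I^N\cdots\mathcal I^N\mathcal M_1\mathcal I^N\longrightarrow\iota\Psi\pi.$$

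Since $\pi\mathcal S_N\iota=\Psi_M$ for a return matrix $M$ of order $m$, part (a) follows.

In case (b), the finite-rank operator $\iota\Psi\pi$ has an isolated eigenvalue of modulus greater than one. By (F3), $\mathcal S_N$ has spectral radius greater than one for some $N$. By the same fact, this remains true for large $N$ when all its $\Delta_k$ are multiplied by a number $\kappa<1$ close enough to one.

Repeat the resulting finite sequence periodically, and let $\mathcal S$ be its period operator. If the loop were EMSS, the second moment of its transition matrix conditional on $\vartheta(0)$ would tend to zero uniformly. This would give $\|\mathcal S^k\|\to0$, a contradiction. ∎

## Appendix D. Proof of Lemma 4

Discard zero polynomials. After multiplication by monomials, each $F_j$ is a polynomial of degree $d_j$ with $F_j(0)\ne0$. With $u=\lambda/(1+\lambda)$, the functions

$$f_j(u)=F_j(\lambda)/(1+\lambda)^{d_j}$$

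extend continuously to $[0,1]$. Their endpoint values are the lowest and highest coefficients. Hence $\max_jf_j>0$ on $[0,1]$, and so $\sum_jf_j^+f_j>0$ there, where $f_j^+=\max\{f_j,0\}$.

By Bernstein's approximation theorem, $f_j^+$ is a uniform limit of polynomials

$$b_j(u)=\sum_ib_{ji}u^i(1-u)^{N-i}=(1+\lambda)^{-N}\sum_ib_{ji}\lambda^i$$

with rational $b_{ji}\ge0$. Choose them so that $\sum_jb_jf_j>0$ on $[0,1]$. Put $d=\max_jd_j$ and $\tilde c_j=(1+\lambda)^{d-d_j}\sum_ib_{ji}\lambda^i$. Then

$$\sum_j\tilde c_jF_j=(1+\lambda)^{N+d}\sum_jb_jf_j>0\quad\text{on }[0,\infty).$$

Multiply by the power of $1+\lambda$ given by (F2), and clear denominators. ∎

## Appendix E. Proof of (iv)$\Rightarrow$(i) in Theorem 3

Fix $\Delta$ of order $m$ with $\eta=1-\|\Delta\|>0$. Let $\Phi$ and $\Phi_0$ be the transition matrices of $\hat A_k$ and $A_0$, and put $a(t,s)=\mathbf E\|\Phi(t,s)\|^2$. For $i<j$ define

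$$H(j,i)=C_0(\vartheta(j))\Phi(j,i+1)B_0(\vartheta(i)),\qquad h(j,i)=(\mathbf E\|H(j,i)\|^2)^{1/2}.$$

*Step 1: bounds on $H$.* Given a finite set $S$ of times, adjoin to $\xi$ a register $y_k\in\mathbb R^{m+r}$ for each $k\in S$. At time $k\in S$, with $w=(\xi(k),z(k))$, set

$$(\xi(k+1),v(k))=\Delta_kw+\eta y_k,$$

and replace $y_k$ by $\eta w$. Hold the other registers, and use $\Delta_k$ unchanged when $k\notin S$. The enlarged perturbation has norm at most one. At any horizon beyond $S$, the block of its return matrix from $y_i$ to $y_j$ is $\eta^2H(j,i)$ for $i<j$. Condition (iv) gives

$$\eta^4\sum_{i,j\in S,\ i<j}h(j,i)^2\le m+(m+r)|S|.\tag{E.1}$$

Taking $|S|=2$ shows that $h$ is bounded.

*Step 2: bounds on $\Phi$.* Expand the product $\Phi(t,s)$ according to the first and last factors that contain $\Delta$:

$$\begin{aligned}\Phi(t,s)={}&\Phi_0(t,s)+\sum_{s\le j<t}\Phi_0(t,j+1)B_0\Delta_jC_0\Phi_0(j,s)\\&+\sum_{s\le i<j<t}\Phi_0(t,j+1)B_0\Delta_jH(j,i)\Delta_iC_0\Phi_0(i,s).\end{aligned}$$

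The matrix $H(j,i)$ depends only on $\vartheta(i),\dots,\vartheta(j)$. In each term apply Lemma 1 to the two factors $\Phi_0$, conditioning first on the past and then on the future. Minkowski's inequality gives

$$a(t,s)^{1/2}\le c(t-s+1)\alpha^{t-s}+c\sum_{s\le i<j<t}\alpha^{t-j}\alpha^{i-s}h(j,i).$$

So $a$ is bounded. Young's convolution inequality on $\mathbb Z^2$, with (E.1) for $S=\{u,\dots,u+N\}$, gives

$$\sum_{u\le s\le t\le u+N}a(t,s)\le cN,$$

where $c$ is independent of $u$ and of $N\ge1$.

*Step 3: exponential decay.* For $N\ge4k_0$ there are at least $N^2/8$ pairs with $u+k_0\le s\le t\le u+N-k_0$. One of them has $a(t,s)\le c/N$. Write

$$\Phi(u+N,u)=\Phi(u+N,t)\Phi(t,s)\Phi(s,u),$$

and apply Lemma 1 to the outer factors. Since $a$ is bounded, we get $a(u+N,u)\le c/N$ for every $u$. By Lemma 1 again, a sufficiently large $N$ satisfies

$$\mathbf E\{\|\Phi(u+N,u)\|^2\mid\vartheta(j),\,j\le u\}\le\tfrac12\quad\text{for all }u.$$

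Iteration proves that (4) is EMSS. ∎

## Appendix F. Proof of Theorem 5

*Sufficiency.* Let $\nu_p(\delta K)=\delta^2\nu_p(K)\le1$. The vector $w(k)=(\xi(k),z(k))$ satisfies

$$w(k+1)=\big(I\oplus\delta K(\vartheta(k),\vartheta(k+1))\big)\Delta_k(\vartheta(k))w(k).$$

Its conditional second moments obey $W_{k+1}=\mathcal J_{I\oplus\delta K}(\Delta_kW_k\Delta_k^\top)$, with $W_0=X\oplus0$. Proposition 1 gives $\|\Psi_M(X)\|_p\le\|W_T\|_p\le\|X\|_p$.

*Necessity.* Let $\|\mathcal J_{\delta K}(Y)\|_p>\|Y\|_p$ for some $Y\in\mathcal H_\infty^{r+}$. By uniform approximation, we may assume that $Y$ has constant values $Y_i$ on the cells $\Lambda_i$ of a finite partition, with $\mu_i=\mu(\Lambda_i)>0$. Let $Z_i$ be the average of $\mathcal J_{\delta K}(Y)$ on $\Lambda_i$. After refining the partition, the step function $Z$ with these values satisfies $\|Z\|_p>\|Y\|_p$.

Fix $\varepsilon\in(0,1)$ and a large $N$. For each cell $i$, let $\xi$ contain an input stack of $\lceil(1+\varepsilon)N\mu_i\rceil$ slots and an output stack of $N$ slots. Each slot is a vector in $\mathbb R^r$. Define a return matrix $M$ of horizon two as follows.

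- At time $0$, if $\vartheta(0)\in\Lambda_i$, send the top of input stack $i$ as $v(0)$. Shift that stack up and put zero at its bottom.
- At time $1$, if $\vartheta(1)\in\Lambda_j$, shift output stack $j$ down, discarding its bottom. Put $z(1)$ on top and set $v(1)=0$.

All other slots are held. Both steps are partial permutations of coordinates, so they are contractions.

Fill the slots of input stack $i$ with independent centered Gaussian vectors of covariance $Y_i$, and leave the output stacks zero. Let $X$ be the covariance of this initial state. Then $\Psi_M^N(X)$ is the second moment after applying $N$ independent copies of $M$.

Suppose first that the input stacks are infinite. The pairs (output label, stored vector) in the $N$ rounds are then independent and identically distributed. Given label $j$, the stored vector has second moment $Z_j$. Slot $s$ of output stack $j$ therefore has second moment

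$$\mathbb P\{\operatorname{Bin}(N,\mu_j)\ge s\}\,Z_j.$$

For the finite stacks, exhaustion is an event determined by the modes, and its probability tends to zero. Given the modes, every slot has a second moment bounded independently of $N$. Hence the top $\lfloor(1-\varepsilon)N\mu_j\rfloor$ slots of output stack $j$ have second moment $Z_j+o(1)$, uniformly. Keeping only these diagonal blocks gives

$$\liminf_{N\to\infty}\frac{\|\Psi_M^N(X)\|_p}{\|X\|_p}\ge\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{1/p}\frac{\|Z\|_p}{\|Y\|_p}.$$

This holds also for $p=\infty$, and the right side exceeds one for small $\varepsilon$. If $p$ were admissible, every ratio on the left would be at most one.

The formula for $r_{\rm d}$ now follows from Theorem 3. The minimum is attained by lower semicontinuity. ∎
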